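# Reference Points with a Dimension-free Ratio of Frontier Coverage to Uniformity in Multi-objective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised normal boundary intersection method samples the non-dominated set of a linear programme with $p$ objectives by shooting parallel rays from a grid. Its stated coverage error is $\sqrt p$ times its uniformity level. We ask whether this growth is unavoidable when the rays are fixed in advance. Coverage is measured on the boundary of the upper image, and hence at all non-dominated points farther than the coverage error from the dominated part of that boundary. We show that the grid has worst-case ratio exactly $\sqrt{(p-1)/2}$, and that no parametrisation by $p-1$ coordinates, linear or not, has worst-case distortion below $\sqrt p$. Nevertheless, there are reference points, depending only on $p$, with ratio at most $4$ for every $p$ and at most $2+o(1)$ as $p\to\infty$. For $p\ge34$ we obtain them by thinning a fine grid with a random checksum. In the limit of fine resolution they need at most $36p\ln p$ times as many subproblems as any fixed family of rays with non-negative directions and the same coverage guarantee, whereas the grid loses an exponential factor. Lowering the constant $2$ would improve Minkowski's sphere packing bound exponentially.

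*Keywords:* Multi-objective optimisation, linear programming, discrete representation, reference points, packing and covering

## 1. Introduction

A finite sample of the non-dominated set of a multi-objective linear programme (MOLP) should leave no large gaps and contain no near duplicates. Sayin (2000) measures these properties by the coverage error and the uniformity level. A finer sample makes both smaller, so it is their ratio that describes how even a sampling method is.

Shao and Ehrgott (2016) give a priori bounds on both for their revised normal boundary intersection (RNBI) method. The method places a grid with spacing $ds$ on a simplex and shoots a ray in direction $e=(1,\dots,1)^T$ from each grid point. With $p$ objectives, they state the uniformity level $ds$ and, for sufficiently wide faces, the coverage error $\sqrt p\,ds$. The factor $\sqrt p$ appears because projection along $e$ can shorten a non-dominated segment by almost that much.

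It therefore seems that fixing the rays before seeing the problem must cost a factor of order $\sqrt p$. We ask whether this is true, and which reference points are best.

The factor does turn out to be unavoidable for parametrisations, even nonlinear ones. For samples it can be removed. We construct reference points for which the ratio of the two guarantees is at most $2+o(1)$, for all MOLPs at once and with the RNBI subproblems unchanged. Their density is within a factor $O(p\ln p)$ of the least that gives the same coverage. Our coverage bounds hold on the whole boundary of the upper image. For the non-dominated points that RNBI retains, they hold away from the dominated part of this boundary, and we show that some restriction of this kind is necessary.

Section 2 defines the guarantees and collects geometric facts. Section 3 reviews earlier work and determines the limits of the grid and of other parametrisations. The new reference points are described in Section 4. Section 5 proves the upper and lower bounds and treats other norms and non-convex problems. Section 6 gives an explicit improvement for few objectives, and Section 7 lists open questions.

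## 2. Multi-objective Linear Programming and Reference Sets

We consider the MOLP $\min\{Cx:x\in X\}$ with $p\ge2$ objectives, where $X$ is a nonempty polytope. Let $Y=\{Cx:x\in X\}$, and let $\leqq$ denote the componentwise order. The non-dominated set $Y_N$ consists of the minimal elements of $Y$. It is contained in the boundary $\Gamma$ of the upper image $Y+\mathbb R^p_{\geqq}$. We call $\Gamma$ the *frontier*.

Throughout, $n=p-1$, the norm $\|\cdot\|$ is Euclidean, and $e^k$ is the $k$th unit vector. We write $\Pi$ for the orthogonal projection onto $H=\{u:e^Tu=0\}$. Volumes are $n$-dimensional, and $\kappa_n$ is the volume of the $n$-dimensional unit ball.

For $q\in H$, the line $q+\mathbb Re$ meets $\Gamma$ in exactly one point,
$$r(q)=q+t(q)e,\qquad t(q)=\min\{t:\ q+te\geqq Cx,\ x\in X\}.\tag{1}$$
This is the scalarisation of Pascoletti and Serafini (1984). The map $r:H\to\Gamma$ is a bijection with inverse $\Pi$.

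The RNBI method uses the anti-ideal point $v$, given by $v_k=\max_{y\in Y}y_k$, and the simplex
$$\hat S=\{y\leqq v:\ e^Ty=\min\nolimits_{y'\in Y}e^Ty'\},$$
which satisfies $\Pi(Y)\subseteq\Pi(\hat S)$. From each reference point in $\hat S$ it moves along $e$ to the first point of $Y$, if there is one, and keeps that point if it is non-dominated. We identify reference points with their projections onto $H$. If they are taken from $Q\subset H$, the output is
$$R=r(Q)\cap Y_N .$$

**Definition 2.1.** A *reference set* is an infinite set $Q\subset H$ whose *uniformity guarantee*
$$\delta(Q)=\inf\{\|q-q'\|:\ q,q'\in Q,\ q\ne q'\}$$
is positive and whose *coverage guarantee*
$$\epsilon(Q)=\sup_Y\ \sup_{y\in\Gamma}\ \min_{q\in Q}\|y-r(q)\|$$
is finite. The first supremum is over all MOLPs with $p$ objectives. The *ratio* of $Q$ is $\rho(Q)=\epsilon(Q)/\delta(Q)$. Its *density* $\operatorname{dens}(Q)$ is the upper limit of the number of its points per unit volume in large balls around $0$.

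Distinct points of $r(Q)$ are at least $\delta(Q)$ apart, and problems with $Y\subset H$ show that no more can be guaranteed. Every $y\in Y_N$ is within $\epsilon(Q)$ of some $r(q)$.

Call the distance from $y\in Y_N$ to $\Gamma\setminus Y_N$ the *depth* of $y$. If it exceeds $\epsilon(Q)$, the point $r(q)$ just mentioned is non-dominated. Thus **$R$ is $\delta(Q)$-uniform and covers every non-dominated point of depth greater than $\epsilon(Q)$ with error at most $\epsilon(Q)$.**

For $u\in H$ define
$$m(u)=-\min_ku_k,\qquad w(u)=u+m(u)e,\qquad g(u)=\|w(u)\|=\sqrt{\|u\|^2+p\,m(u)^2}.$$
The vector $w(u)$ is non-negative, has a zero entry, and its entries have mean $m(u)$. The function $g$ is convex and positively homogeneous.

**Lemma 2.2.** *Let $o,q\in H$ and $u=q-o$.*

*(a) Even if $Y$ is an arbitrary nonempty compact set,*
$$\|u\|\le\|r(q)-r(o)\|\le\max\{g(u),g(-u)\}\le\sqrt p\,\|u\|$$
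*and $\|r(q)-r(o)\|_\infty\le\max_ku_k-\min_ku_k$.*

*(b) For an MOLP there is $\lambda\geqq0$ with $e^T\lambda=1$, depending on $Y$ and $o$ but not on $q$, such that*
$$\lambda^Tw(u)\le2m(u)\quad\Longrightarrow\quad\|r(q)-r(o)\|\le g(u).$$

*Proof.* Write $r(q)-r(o)=u+te$, a vector of squared norm $\|u\|^2+pt^2$. No frontier point exceeds another in every coordinate, so $-m(-u)\le t\le m(u)$. Moreover, $m(\pm u)\le\sqrt{1-1/p}\,\|u\|$, because $u_k=(\Pi e^k)^Tu$. These inequalities give (a).

For (b), let $\lambda$ be an inner normal of the convex upper image at $r(o)$, scaled so that $e^T\lambda=1$. Then $t\ge-\lambda^Tu=m(u)-\lambda^Tw(u)$. Under the hypothesis, this yields $|t|\le m(u)$. $\square$

We shall use the lattice $A=\mathbb Z^p\cap H$, which has determinant $\sqrt p$, and the sets
$$F=\{w\geqq0:\ \min_kw_k=0,\ \|w\|\le1\},\qquad K=\Pi(F)=\{u\in H:g(u)\le1\},$$
$$V=\{u\in H:\ \max_ku_k-\min_ku_k\le1\}.$$
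For $u\in V$, the entries of $w(u)$ lie in $[0,1]$ and one of them is zero. Hence $-V=V\subseteq\sqrt n\,K$.

**Lemma 2.3.** *(a) We have $\operatorname{vol}K=\sqrt p\,\kappa_n2^{-n}$. The projection of $F$ onto $H$ along any nonzero $d\geqq0$ has volume at most $\operatorname{vol}K$.*

*(b) The sets $z+V$, $z\in A$, tile $H$.*

*(c) Let $B\subset H$ be a convex body with $V\subseteq cB$, where $c>0$. Then $\sqrt p\,|A\cap sB|\le\operatorname{vol}((s+c)B)$ for $s\ge0$, and $\sqrt p\,|A\cap sB|\ge\operatorname{vol}((s-c)B)$ for $s\ge c$.*

*Proof.* (a) The set $F$ has a piece of volume $\kappa_n2^{-n}$ in each hyperplane $y_k=0$. Projection along $d$ multiplies the volume of that piece by $\sqrt p\,d_k/e^Td$. These factors sum to $\sqrt p$, and $\Pi$ is injective on $F$.

(b) A point $u$ that is at least as close to $0$ as to $e^i-e^j$ satisfies $u_i-u_j\le1$. So $V$ contains the Voronoi cell of $A$. Since $V$ is the projection of the $p$ facets of $[0,1]^p$ through the origin, its volume is $\sqrt p$. It therefore equals that cell.

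(c) The tiles with centres in $sB$ lie in $(s+c)B$ and cover $(s-c)B$. $\square$

Our lower bounds rest on the following problems.

**Example 2.4.** For $\eta>0$ put $\nu^k=e^k+(\eta/p)e$ and
$$Z_\eta=\{y:(\nu^k)^Ty\ge0\text{ for all }k\}=\{u+te:\ u\in H,\ t\ge m(u)/(1+\eta)\}.$$
Let $Y_\eta$ be the simplex cut from this cone by $t\le1$. Its points on the boundary of the cone minimise a strictly positive weighted sum, so they are non-dominated. All its other points can be improved in direction $-e$.

Now take $Y=o+MY_\eta$ with $o\in H$ and $M>0$. The point $o$ is non-dominated. Its depth is at least $M$, since $\Pi(Y_N)$ contains the ball of radius $M$ around $o$. The upper image lies in $o+Z_\eta$, so $\|r(q)-o\|\ge g(q-o)/(1+\eta)$ for every $q\in H$. Letting $\eta\to0$ gives
$$\epsilon(Q)\ \ge\ \sup_{o\in H}\ \min_{q\in Q}g(q-o).\tag{2}$$
This bound remains valid if coverage is required only at non-dominated points of arbitrarily large depth.

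By (2), the sets $q-\epsilon(Q)K$, $q\in Q$, cover $H$. Hence
$$\omega(Q):=\operatorname{dens}(Q)\cdot\operatorname{vol}\big(\epsilon(Q)K\big)\ \ge\ 1.\tag{3}$$
We call $\omega(Q)$ the *cost* of $Q$. At a given coverage guarantee it is proportional to the number of subproblems per unit volume of $\hat S$. Translating or scaling $Q$ changes neither its ratio nor its cost.

## 3. Existing Approaches and Their Limits

### 3.1. Brief Literature Review

Methods for discrete representation either adapt their subproblems to the instance or fix them in advance.

Adaptive methods can achieve a constant ratio. Repeatedly adding a worst represented point gives a coverage error no larger than the uniformity level (Gonzalez, 1985). Sayin (2003) adds points in this way, given the efficient faces. Eichfelder (2009) steers the parameters of (1) by sensitivity information, and Zhang *et al.* (2024) bound the coverage error of maximally separated designs. More recently, Jiang *et al.* (2026) adapt weights to the surface area of a smooth front, and Kalavadia *et al.* (2026) choose weights by mixed integer programming to control a scalarised regret.

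Rays are fixed in advance in the global shooting method (Benson and Sayin, 1997), the normal boundary intersection method (Das and Dennis, 1998) and the RNBI method. All their subproblems can be solved in parallel. Blank *et al.* (2021) replace the usual grid by numerically optimised points, with spacing measured on the simplex. For two objectives, Boffadossi *et al.* (2025) determine worst-case optimal sample sizes for estimating a continuous front. We know of no earlier fixed design whose Euclidean ratio on the frontier is bounded independently of $p$.

Our tools come from the geometry of numbers. Covering space with several random translates of a lattice is an idea of Rogers (1957). Averaging over lattices defined by congruences is developed by Loeliger (1997). Butler (1972) constructs lattices that are simultaneously good packings and good coverings, a result strengthened by Ordentlich *et al.* (2022). Our contribution is to identify $K$ as the body that governs convex frontiers. Lemma 2.2(b) does not turn a covering by translates of $-K$ into a coverage guarantee, however. We shall need to meet exponentially many subsets of each translate of $K$, so that every supporting hyperplane is accounted for.

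### 3.2. The Equidistant Grid

Up to scaling and translation, the grid of Das and Dennis (1998) on the equilateral simplex $\hat S$ is a portion of $A$, with $ds=\sqrt2$. This is the grid used by the RNBI method.

**Proposition 3.1.** *We have $\delta(A)=\sqrt2$ and $\epsilon(A)=\sqrt n$. Consequently*
$$\rho(A)=\sqrt{(p-1)/2},\qquad\omega(A)=\kappa_n(n/4)^{n/2}.$$

*Proof.* The shortest nonzero vectors of $A$ are the $e^i-e^j$. Every $o\in H$ has some $z\in A$ with $z-o\in V$, so Lemma 2.2(a) gives $\epsilon(A)\le\sqrt n$.

Conversely, let $o=-\Pi(1,\dots,1,0)^T$ and $z\in A$. Then $w(z-o)=z+(1,\dots,1,0)^T+te$ for some $t$, which is an integer because one entry vanishes. The entries are thus non-negative integers whose sum is congruent to $n$ modulo $p$. Their sum, and hence the sum of their squares, is at least $n$. Now apply (2). $\square$

By Stirling's formula, $\omega(A)^{1/n}\to2.066\ldots$, so the cost of the grid grows exponentially.

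Theorem 5.2 of Shao and Ehrgott (2016) asserts coverage error $\sqrt p\,ds$ on all of $Y_N$ if each projected maximal face has width at least $ds$. The next example shows that this hypothesis is insufficient, which is why we work with depth.

**Example 3.2.** Let $p=3$, let $M\ge8$ be an integer, and let
$$Y=\operatorname{conv}\{(0,-\tfrac12,\tfrac12),\ (-M,1,M-1),\ (-M,-2,M+2)\}\subset H.$$
Then $Y_N=Y$. The vertices of $\hat S$ are integral, so the grid with $ds=\sqrt2$ is $A\cap\hat S$. The triangle $Y$ has area $3\sqrt3M/2$ and diameter at most $2M$. Its width is therefore at least $3\sqrt3/2>ds$.

Every $y\in Y$ satisfies $|y_2+\frac12|\le3|y_1|/(2M)$, so integral points of $Y$ have $|y_1|\ge M/3$. The first vertex is thus at distance at least $M/3>\sqrt3\,ds$ from $R$.

No reference set avoids this difficulty. Choose a closed ray in $H$ that misses $Q$, and take ever longer isosceles triangles with a fixed base length, this ray as axis and its origin as tip. The distance from the tip to $R$ tends to infinity.

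### 3.3. Other Parametrisations

One might hope to remove the factor $\sqrt p$ by replacing parallel rays with a nonlinear scalarisation. Say that $f:Y_N\to\mathbb R^n$ has *distortion at most $L$* if, after scaling $f$,
$$\|y-y'\|\le\|f(y)-f(y')\|\le L\|y-y'\|\qquad\text{for all }y,y'\in Y_N.$$
By Lemma 2.2(a), the RNBI projection $\Pi$ has distortion at most $\sqrt p$. This is optimal, even among maps tailored to the instance.

**Theorem 3.3.** *For every $p\ge2$ and $L<\sqrt p$ there is an MOLP with $p$ objectives for which no map $Y_N\to\mathbb R^{p-1}$ has distortion at most $L$.*

*Proof.* Take $Y=Y_\eta$ with $1+\eta<\sqrt p$. Suppose that $f$ satisfies the displayed inequalities, and translate it so that $f(0)=0$. By the theorem of Kirszbraun (1934), $f$ extends to an $L$-Lipschitz map $\bar f:\mathbb R^p\to\mathbb R^n$.

We first find zeros of $\bar f$ in $Z_\eta\setminus\{0\}$ close to the origin. For $0<s\le1$, consider the simplex $P=\{u\in H:m(u)\le(1+\eta)s\}$ and the maps
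$$\varphi(u)=f(r(u)),\qquad\psi(u)=\bar f(u+se)\qquad(u\in P).$$
They agree on the boundary of $P$. The map $\varphi$ is continuous and injective and vanishes at the interior point $0$. Its Brouwer degree at $0$ is therefore $\pm1$ (Lloyd, 1978, Chapter 3). The degree depends only on boundary values, so $\psi$ also has a zero. We obtain $x\in sY_\eta$ with $x\ne0$ and $\bar f(x)=0$.

Let $\sigma\|x\|$ be the distance from $x$ to the boundary of $Z_\eta$. Since $\|\nu^k\|\ge1$,
$$\sigma\|x\|\le\min_k(\nu^k)^Tx\le\frac{1+\eta}{p}\,e^Tx\le\frac{1+\eta}{\sqrt p}\,\|x\|.$$
A nearest boundary point $x''$ is the orthogonal projection of $x$ onto a facet hyperplane, so $x^Tx''=\|x''\|^2=(1-\sigma^2)\|x\|^2$. The point $x'=x''/(1-\sigma^2)$ also lies on the boundary of the cone, and
$$\|x'\|=\|x\|/\sqrt{1-\sigma^2},\qquad\|x'-x\|=\sigma\|x'\|.$$
For small $s$ we therefore have $x'\in Y_N$, and
$$\|x'\|\le\|f(x')\|=\|\bar f(x')-\bar f(x)\|\le L\sigma\|x'\|.$$
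Hence $L\ge\sqrt p/(1+\eta)$, which is false for small $\eta$. $\square$

## 4. Reference Points Selected by a Checksum

We keep the subproblems of the RNBI method and change only its reference points. Fix $p\ge34$ and a failure probability $\theta\in[1/p,1/2]$.

*Choosing the Parameters.* Let $T=A\cap p^2K$ and $b=|T|$. Choose a prime $N$, using Bertrand's postulate, and an integer $J$ such that
$$12b/\theta\le N\le24b/\theta,\qquad J=\lceil24(N/b)\,p\ln p\rceil.\tag{4}$$

*Thinning the Grid.* Draw $a\in\mathbb Z_N^p$ and $s_1,\dots,s_J\in\mathbb Z_N$ independently and uniformly. Call $a^Tz\bmod N$ the *checksum* of $z$, and put
$$Q=\{z\in A:\ a^Tz\bmod N\in\{s_1,\dots,s_J\}\}.\tag{5}$$

*Computing the Representation.* For a desired coverage error $\epsilon$, scale $Q$ by $\epsilon/(p^2+\sqrt n)$ and apply the RNBI method to the points in $\Pi(\hat S)$. To cover all of $Y_N$ by frontier points instead, solve (1) for the points within $\epsilon$ of $\Pi(\hat S)$.

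The first two steps do not involve the MOLP, and the data in (5) can be generated in expected time polynomial in $p$. Indeed, $u\mapsto w(u)$ maps $T$ bijectively onto the non-negative integer vectors with a zero entry, sum divisible by $p$ and sum of squares at most $p^4$. These can be counted by dynamic programming. The same description gives
$$b\le p(p^2+1)^n\le2p^{2p-1}.\tag{6}$$
Thus $N$ has $O(p\ln p)$ bits and $J=O(p^2\ln p)$.

## 5. Properties of the Reference Points

We first isolate the probabilistic argument. Put $\Lambda=45000\,(p\ln p/\theta)^2$.

**Lemma 5.1.** *Let $p\ge34$ and $1/p\le\theta\le1/2$. Suppose that*

- *$T\subset A$ is any set of size $b$, where $p^3\le b\le2p^{2p-1}$;*
- *$\mathcal T$ is a family of at most $16^p$ subsets of $T$, each of size at least $b/4$;*
- *$D\subset A\setminus\{0\}$ has size at most $b/\Lambda$;*
- *all entries of vectors in $T\cup D$ have absolute value at most $p^3$.*

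*Then, with probability at least $1-\theta$, the set $Q$ defined by (4) and (5) has the following properties.*

*(i) It meets $z+T'$ for every $z\in A$ and every $T'\in\mathcal T$.*

*(ii) No difference of two of its points lies in $D$.*

*(iii) Its density is at most $25\sqrt p\,(\ln p)/b$.*

*Proof.* Since $N>2p^3$, every nonzero vector in $D$ or $T-T$ is nonzero modulo $N$. Its checksum is therefore uniformly distributed. We bound three failure probabilities.

First, the expected number of unordered pairs in $T$ with equal checksums is at most $b^2/(2N)$. By Markov's inequality, there are more than $b/8$ such pairs with probability at most $4b/N\le\theta/3$.

Second, fix $a$ with at most $b/8$ such pairs. Every $T'\in\mathcal T$ then has at least $b/8$ distinct checksums. For a given $z\in A$, the probability that $Q$ misses $z+T'$ is at most
$$\big(1-b/(8N)\big)^J\le p^{-3p}.$$
This event depends on $z$ only through its checksum, and $N\le48p^{2p}$. Hence (i) fails with conditional probability at most
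$$16^pN\,p^{-3p}\le48(16/p)^p\le48\cdot2^{-p}\le\theta/3.$$

For such an $a$, the checksum is not constant on $A$. Its kernel is thus a lattice of determinant $N\sqrt p$. The set $Q$ consists of at most $J\le25(N/b)p\ln p$ cosets of this lattice, which gives (iii).

Third, if (ii) fails, some $z\in D$ has checksum $s_i-s_j$, where $i=j$ is allowed. Since $a$ is independent of the $s_j$, the unconditional probability of this is at most
$$\frac{|D|J^2}{N}\le\frac{625(N/b)(p\ln p)^2}{\Lambda}\le\frac\theta3.$$
Adding the three probabilities proves the lemma. $\square$

We can now prove the main result.

**Theorem 5.2.** *Let $p\ge34$, $1/p\le\theta\le1/2$ and $\gamma=(\Lambda/\sqrt p)^{1/n}$. With probability at least $1-\theta$, the set $Q$ of Section 4 satisfies*
$$\epsilon(Q)\le p^2+\sqrt n,\qquad\delta(Q)\ge\frac{p^2-\sqrt n}{2\gamma}-\sqrt n,\qquad\omega(Q)\le36\,p\ln p.$$
*These bounds imply $\rho(Q)\le2+O((\ln p)/p)$, uniformly in $\theta$, and $\rho(Q)<4$ if $\theta=1/2$.*

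*Proof.* We apply Lemma 5.1 to $T=A\cap p^2K$. The entries of its vectors are at most $p^2$ in absolute value. It contains all vectors with two entries $1$, two entries $-1$ and the rest zero, so $b\ge p^3$. The upper bound on $b$ is (6). Lemma 2.3 also gives
$$b\ \ge\ \frac{\operatorname{vol}((p^2-\sqrt n)K)}{\sqrt p}\ =\ \kappa_n\Big(\frac{p^2-\sqrt n}{2}\Big)^n.\tag{7}$$

*The family $\mathcal T$.* Let $W$ be the set of $\mu\geqq0$ such that $2p\mu$ is integral and $e^T\mu=3/2$. Then $|W|=\binom{4p-1}{p-1}\le16^p$. Every $\lambda\geqq0$ with $e^T\lambda=1$ satisfies $\lambda\leqq\mu$ for some $\mu\in W$: round the entries of $2p\lambda$ up, and then increase one of them until the sum is $3p$. Let $\mathcal T$ consist of the sets
$$T_\mu=\{u\in T:\ \mu^Tw(u)\le2m(u)\},\qquad\mu\in W.$$
Cyclic shifts of the coordinates permute $T$ and preserve $m$. Over the $p$ shifts of a nonzero $u$, the non-negative quantity $\mu^Tw(u)$ has mean $\frac32m(u)>0$. It therefore exceeds $2m(u)$ for at most three quarters of the shifts. Since also $0\in T_\mu$, averaging over $T$ gives $|T_\mu|\ge b/4$.

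*The set $D$.* Let $\delta_0$ be the claimed lower bound on $\delta(Q)$. The number $\gamma>1$ is largest for $\theta=1/p$. For that choice it decreases in $p\ge34$ and is below $2.2$, so $0<\delta_0<p^2$. Put $D=\{z\in A:0<\|z\|\le\delta_0\}$. As $V$ lies in the ball of radius $\sqrt n$, Lemma 2.3(c) and (7) give
$$|D|\le\frac{\kappa_n(\delta_0+\sqrt n)^n}{\sqrt p}\le\frac{b}{\gamma^n\sqrt p}=\frac b\Lambda.$$

All hypotheses of Lemma 5.1 hold. Assume from now on that $Q$ has properties (i)–(iii). Property (ii) gives $\delta(Q)\ge\delta_0$.

*Coverage.* Consider any MOLP and any $y\in\Gamma$. By Proposition 3.1 there is $z\in A$ with $\|y-r(z)\|\le\sqrt n$. Take $\lambda$ from Lemma 2.2(b) for $o=z$, and choose $\mu\in W$ with $\mu\geqq\lambda$. By (i), some $q=z+u\in Q$ has $u\in T_\mu$. Since $w(u)\geqq0$,
$$\lambda^Tw(u)\le\mu^Tw(u)\le2m(u).$$
Hence $\|r(q)-r(z)\|\le g(u)\le p^2$, and $\|y-r(q)\|\le p^2+\sqrt n$.

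*Cost.* For $p\ge34$ we have $\sqrt n\le0.005p^2$. Property (iii) and (7) give
$$\omega(Q)\le25p\ln p\,\Big(\frac{p^2+\sqrt n}{p^2-\sqrt n}\Big)^n\le25p\ln p\cdot\exp(2.02/\sqrt p)\le36p\ln p.$$

*Ratio.* The asymptotic bound follows from $\gamma=1+O((\ln p)/p)$. For $\theta=1/2$,
$$\gamma=\big(180000\,p^{3/2}\ln^2p\big)^{1/(p-1)}.$$
This decreases for $p\ge34$ and is below $1.83$ at $p=34$. Therefore
$$\rho(Q)\le\frac{1.005}{0.995/3.66-0.005}<4.\qquad\square$$

Proposition 3.1 gives $\rho(A)\le4$ for $p\le33$, so all dimensions are covered.

**Corollary 5.3.** *For every $p\ge2$ and $\delta>0$ there is a reference set with the following property. For every MOLP with $p$ objectives, the RNBI output is $\delta$-uniform and has a point within $4\delta$ of every non-dominated point of depth greater than $4\delta$. As $p\to\infty$, the constant $4$ can be replaced by $2+o(1)$.*

We next show how little room for improvement remains. Let $\Delta_n$ be the largest density of a packing of equal balls in $\mathbb R^n$.

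**Theorem 5.4.** *(a) Every reference set satisfies $\rho(Q)\ge(\sqrt p\,\Delta_n)^{-1/n}$.*

*(b) Fix a reference simplex $\hat S$ and a finite family $\mathcal G$ of lines with non-negative direction vectors. Suppose that, for every MOLP with reference simplex $\hat S$, each non-dominated point is within $\epsilon$ of a point where a line of $\mathcal G$ meets $\Gamma$. Then*
$$|\mathcal G|\ge\operatorname{vol}\hat S/\operatorname{vol}(\epsilon K).$$

*Proof.* (a) The balls of radius $\delta(Q)/2$ around the points of $Q$ form a packing. By (3) and Lemma 2.3(a),
$$\frac{2^n}{\sqrt p\,\kappa_n\epsilon(Q)^n}\le\operatorname{dens}(Q)\le\frac{2^n\Delta_n}{\kappa_n\delta(Q)^n}.$$

(b) Let $v$ be the anti-ideal point belonging to $\hat S$. For $y\in\hat S$, the segment $Y=[y,v]$ has reference simplex $\hat S$ and upper image $y+\mathbb R^p_\geqq$. Hence some $\ell\in\mathcal G$ meets $y+\epsilon F$, that is, $y\in\ell-\epsilon F$. The intersection of $\ell-\epsilon F$ with the hyperplane of $\hat S$ is a translate of the projection of $-\epsilon F$ onto $H$ along $\ell$. By Lemma 2.3(a), its volume is at most $\operatorname{vol}(\epsilon K)$. These intersections cover $\hat S$. $\square$

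Kabatiansky and Levenshtein (1978) prove that $\Delta_n\le2^{-(0.599+o(1))n}$. By (a), every reference set therefore has ratio at least $1.51$ for large $p$. Moreover, ratios at most $c<2$ for infinitely many $p$ would give $\Delta_n\ge c^{-n}/\sqrt p$ in those dimensions. This would improve Minkowski's bound $\Delta_n\ge2^{-n}$ exponentially, which to our knowledge is an open problem.

Part (b) allows every ray its own direction, and so includes the rays of global shooting. To compare it with Theorem 5.2, scale the periodic set $Q$ to coverage guarantee $\epsilon$. As $\epsilon\to0$, the number of its points within $\epsilon$ of $\Pi(\hat S)$ is
$$(\omega(Q)+o(1))\,\operatorname{vol}\hat S/\operatorname{vol}(\epsilon K).$$
In this limit, no family as in (b) saves more than a factor $36p\ln p$.

A constant ratio can also be obtained adaptively, by solving all subproblems of the grid and keeping a maximal separated subset of the results. By Proposition 3.1, at fine resolution this takes exponentially more subproblems than our construction.

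Finally, a larger constant allows us to drop convexity and to treat many norms at once. For a compact set $Y$, define $r$ as in (1), with $Cx$ replaced by $y\in Y$.

**Theorem 5.5.** *For $p\ge34$ there are $Q\subset H$ and $\epsilon,\delta>0$, with $\epsilon/\delta\to5.44$ as $p\to\infty$, such that for every nonempty compact $Y\subset\mathbb R^p$,*
$$\min_{q\in Q}\|y-r(q)\|_\infty\le\epsilon\quad(y\in\Gamma),\qquad\tfrac1p\|r(q)-r(q')\|_1\ge\delta\quad(q,q'\in Q,\ q\ne q').$$

*Proof.* Apply Lemma 5.1 with $\theta=1/2$, $T=A\cap p^2V$ and $\mathcal T=\{T\}$. The entries of $w(u)$ lie in $[0,p^2]$ for $u\in T$, so (6) still holds. Lemma 2.3(c) gives $b\ge(p^2-1)^n\ge p^3$.

Let $B=\Pi\{y:\|y\|_1\le p\}$, which contains $V$. Subtracting a median entry from all entries of $y$ does not increase $\|y\|_1$. Thus $B$ is the union of the projections of the $p$ cross-polytopes $\{y:y_k=0,\ \|y\|_1\le p\}$, and
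$$\operatorname{vol}B\le\sqrt p\,\frac{(2p)^n}{n!}=\sqrt p\;2^n\prod_{j=1}^n(1+1/j)^j\le\sqrt p\;5.44^n.$$
Put
$$\epsilon=p^2+1,\qquad\delta=\frac{p^2-1}{5.44\,\Lambda^{1/n}}-1,\qquad D=(A\cap\delta B)\setminus\{0\}.$$
Here $1<\Lambda^{1/n}<2$, so $0<\delta<p^2$. The entries of vectors in $D$ are at most $\delta p\le p^3$ in absolute value, and Lemma 2.3(c) gives $|D|\le b/\Lambda$.

Take $Q$ with properties (i) and (ii). By (i) and Lemma 2.3(b), each $o\in H$ has some $q\in Q$ with $q-o\in\epsilon V$. Lemma 2.2(a) then gives the coverage bound. By (ii), $\Pi(r(q)-r(q'))=q-q'\notin\delta B$ for distinct $q,q'\in Q$, which gives the uniformity bound. Finally, $\Lambda^{1/n}\to1$. $\square$

Thus each frontier point is matched within $\epsilon$ in every objective, while any two sample points differ by at least $\delta$ on average over the objectives. A norm that is invariant under permutations and sign changes, scaled to equal $1$ at $e$, lies between $\|\cdot\|_1/p$ and $\|\cdot\|_\infty$. The same reference set therefore has ratio at most $5.44+o(1)$ in all these norms.

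## 6. An Example with Few Objectives

Theorem 5.2 concerns large $p$. For the range $3\le p\le8$ tested by Shao and Ehrgott (2016), our analysis yields a simple explicit improvement.

Let $A^*=\Pi(\mathbb Z^p)$ and $w^\circ=(0,1,\dots,n)^T/p$. The lattice $A^*$ has determinant $1/\sqrt p$ and minimum distance $\sqrt{n/p}$. Its Voronoi cell is the convex hull of the coordinate permutations of $\Pi w^\circ$ (Conway and Sloane, 1999, Chapters 4 and 21).

**Proposition 6.1.** *We have $\epsilon(A^*)^2=n(2p-1)/(6p)$. Consequently*
$$\rho(A^*)=\sqrt{\frac{2p-1}{6}},\qquad\frac{\omega(A^*)}{\omega(A)}=p\Big(\frac{2p-1}{6p}\Big)^{n/2}.$$

*Proof.* The Voronoi cell is centrally symmetric, and the convex function $g$ equals $\|w^\circ\|$ at its vertices. Lemma 2.2(a) gives $\epsilon(A^*)\le\|w^\circ\|$.

Conversely, let $o=-\Pi w^\circ$ and $z\in\mathbb Z^p$. The non-negative vector $w(\Pi z-o)$ has the form $z+w^\circ+te$ and has a zero entry. Its fractional parts are therefore $0,1/p,\dots,n/p$ in some order. By (2), $\epsilon(A^*)\ge\|w^\circ\|$. Finally, $\|w^\circ\|^2=n(2p-1)/(6p)$. $\square$

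Table 1 evaluates the formulas. With eight objectives, $A^*$ has a better ratio than the grid and gives the same coverage guarantee at less than one seventh of the density.

*Table 1: Ratio and cost of the grid $A$ and of $A^*$. No reference set has cost below 1.*

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\rho(A)$ | 1.00 | 1.22 | 1.41 | 1.58 | 1.73 | 1.87 |
| $\rho(A^*)$ | 0.91 | 1.08 | 1.22 | 1.35 | 1.47 | 1.58 |
| $\omega(A)$ | 1.57 | 2.72 | 4.93 | 9.20 | 17.44 | 33.50 |
| $\omega(A^*)$ | 1.31 | 1.71 | 2.22 | 2.85 | 3.62 | 4.57 |

## 7. Conclusion and Future Work

The RNBI projection has the least possible worst-case distortion, but the grid used with it is far from optimal. Other reference points give a ratio of frontier coverage to uniformity that is bounded independently of $p$, at nearly minimal density. For large $p$, the best ratio lies between $1.51$ and $2+o(1)$.

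We have not determined the exact asymptotic constant. Our construction is also randomised, and although it has a polynomial-time membership test, we do not claim that its points in $\hat S$ can be listed in polynomial time per point. A deterministic construction with efficient enumeration would be useful. A further question is whether the Euclidean ratio $2+o(1)$ can be attained without convexity.
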